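# The Exact Convergence Rates of Semialgebraic Averaged Iterations and of ADMM for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration \(z_{k+1}=Tz_k\) of an averaged nonexpansive semialgebraic mapping of \(\mathbb R^n\) that has a fixed point. First, we prove that the residual \(\|z_{k+1}-z_k\|\) is \(O(1/k)\), uniformly for bounded initial points, with a constant depending on \(T\). The standard bound is \(O(1/\sqrt k)\). Second, we prove that each orbit either converges Q-linearly, or has error of exact order \(k^{-\theta}\) and residual of exact order \(k^{-1-\theta}\), where \(\theta\) lies in a finite set of positive rationals. A Hölder error bound with exponent \(1/q\) gives \(\theta\ge 1/(q-1)\), which doubles the known exponent. Finally, we apply these results to the alternating direction method of multipliers (ADMM), with fixed penalty and unit step length, for any semidefinite program with a KKT point. There \(1/(2^d-1)\le\theta\le1\), where \(d\) is the singularity degree of the KKT system, and the rescaled iterates near a KKT point converge to an explicit saddle flow.

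**Key words.** the SDP cone; ADMM; averaged mapping; convergence rate; semialgebraic set; sigma term.

## 1 Introduction

Sun and Sun [17] computed the directional derivative of the projection onto the SDP cone. Zhang, Zhang and Xiao [19] obtained its second-order directional derivative and used it to recover the second-order tangent set, from which the sigma term arises. This projection is the only nonlinear operation in ADMM for semidefinite programming [18], so its expansions govern the local behavior of the method.

Han, Sun and Zhang [8] proved linear convergence of ADMM under a calmness condition. Kang, Jiang and Yang [10] proved it for SDP when the limit is strictly complementary. Recently, Kang and Yang [11] used the second-order directional derivative to build a limit model for the slow phases of ADMM. Their work leads to the question of how fast the method actually converges on an arbitrarily degenerate problem.

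ADMM is the iteration of an averaged mapping. For such iterations the residual is \(O(k^{-1/2})\), and even \(o(k^{-1/2})\); see He and Yuan [9] and Davis and Yin [5]. Gu and Yang [7] showed that the worst-case order \(k^{-1/2}\) is attained in the plane, by a mapping depending on \(k\). The order \(1/k\) can be reached by changing the algorithm to Halpern's iteration [13]. Under a Hölder error bound with exponent \(1/q\), Borwein, Li and Tam [3] proved that the error is \(O(k^{-1/(2(q-1))})\). This applies, for some \(q\), to every semialgebraic averaged mapping with a fixed point.

More is known for descent methods: the \(1/t\) estimate for subgradient flows [4], finite length and rates through the Kurdyka–Łojasiewicz inequality [1, 12], and exact rates for some alternating projections [15]. These arguments use an objective function, which an averaged mapping need not have.

We prove that, for a semialgebraic averaged mapping with a fixed point, the unmodified iteration already has residual \(O(1/k)\). We then show that every orbit converges either linearly or at an exact power rate, and hence has finite length. The constants depend on the mapping and are not explicit. An example shows that a Hölder error bound alone implies none of these conclusions.

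Section 2 contains the residual estimate, and Section 3 the exact rates. In Section 4 we treat ADMM for SDP, assuming neither strict complementarity nor nondegeneracy nor uniqueness of solutions.

We close this section with notation. Throughout, \(T:\mathbb R^n\to\mathbb R^n\) has a nonempty fixed point set \(F\) and is *averaged*: with \(R=I-T\), there is \(\kappa>0\) such that
\[
\|Tx-Ty\|^2\le\|x-y\|^2-\kappa\|Rx-Ry\|^2 . \tag{1.1}
\]
For an orbit \(z_k=T^kz_0\), put \(v_k=\|Rz_k\|=\|z_{k+1}-z_k\|\). As is well known, \(v_k\) decreases to zero, the distance from \(z_k\) to each fixed point is nonincreasing, and \(z_k\) converges to some \(z_\infty\in F\). Define
\[
D(x,y)=\langle Rx-Ry,x-y\rangle .
\]
Since \(2D(x,y)=\|x-y\|^2-\|Tx-Ty\|^2+\|Rx-Ry\|^2\), (1.1) and telescoping give
\[
D(x,y)\ge\tfrac12\|Rx-Ry\|^2,\qquad \sum_{k\ge0}D(z_k,z_{k+l})\le\tfrac12(1+\kappa^{-1})\,l^2v_0^2 . \tag{1.2}
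\]
The letters \(c,C\) denote positive constants that may change, and \(a\asymp b\) means \(cb\le a\le Cb\).

"Definable" refers to an o-minimal expansion of the real field [6]; the reader may read it as "semialgebraic". We use the monotonicity theorem, definable choice and \(C^3\) cell decomposition. The structure is *polynomially bounded* if each definable function of one variable is \(O(t^M)\) as \(t\to\infty\) for some \(M\). In that case we also use the following result of Miller [14, Proposition 5.2].

**(M)** If \(f(a,\varepsilon)>0\) is definable, there is a finite set \(\mathcal P\subset\mathbb R\) such that, for every \(a\), the product \(\varepsilon^pf(a,\varepsilon)\) has a finite positive limit as \(\varepsilon\downarrow0\) for some \(p\in\mathcal P\).

The semialgebraic and the globally subanalytic structures are polynomially bounded, and for them \(\mathcal P\subset\mathbb Q\).

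## 2 The decay of the residual

In this section \(T\) is definable. We fix \(\bar z\in F\) and translate so that \(\bar z=0\). An orbit that keeps its speed in a bounded region must turn. We show that turning makes \(D\) large, while the total amount of \(D\) is limited by (1.2). Put
\[
\delta=\frac1{56(n+1)^2},\qquad \eta=\frac\delta8 .
\]

**Lemma 2.1** *Let \(V_0,\dots,V_{K-1}\) lie in the unit ball of \(\mathbb R^n\), and let \(e_l=(V_0+\dots+V_{l-1})/l\). If \(\|V_0\|\ge1/2\) and \(\|e_K\|\le1/4\), then there are \(j,l\in\{1,\dots,K\}\) with \(j\le l+1\) and \(|\langle e_j-V_0,e_l\rangle|>\delta\).*

**Proof.** Suppose not, and put \(a_l=\langle V_0,e_l\rangle\). Then
\[
|\langle e_j,e_l\rangle-a_l|\le\delta\qquad(j\le l+1). \tag{2.1}
\]
Comparing both \(a_l\) and \(a_{l+1}\) with \(\langle e_l,e_{l+1}\rangle\) gives \(|a_{l+1}-a_l|\le2\delta\). Also \(a_1-a_K\ge\|V_0\|(\|V_0\|-1/4)\ge1/8\).

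Let \(g=5(n+1)\delta\) and \(l_0=1\). Let \(l_i\) be the first index after \(l_{i-1}\) with \(a_{l_i}\le a_{l_{i-1}}-g\). Each such drop is at most \(g+2\delta\), and \((n+1)(g+2\delta)\le1/8\). Hence \(l_1,\dots,l_{n+1}\) exist.

By (2.1), the Gram matrix of the \(n+1\) vectors \(e_{l_{i-1}}-e_{l_i}\) has off-diagonal entries of modulus at most \(4\delta\), and diagonal entries at least \(g-4\delta>4n\delta\). It is therefore nonsingular, which is impossible in \(\mathbb R^n\). \(\square\)

For \(\varepsilon,v>0\) and \(\tau\ge1\), call a quadruple \((x_1,x_2,y_1,y_2)\) *admissible* if its points have norms at most \(\varepsilon\) and mutual distances at most \(\tau v\), their images under \(R\) have norms at most \(v\), and
\[
|\langle Rx_1-Rx_2,\,y_1-y_2\rangle|\ge\eta\tau v^2 . \tag{2.2}
\]
The admissible quadruples form a compact set. Let \(\mu(\varepsilon,v,\tau)\) be the minimum of \(\sum_{i,j=1}^2D(x_i,y_j)\) on this set, and call the minimizers *optimal*. Define
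\[
w(\varepsilon,v,\tau)=\frac{\tau^2v^2}{\mu(\varepsilon,v,\tau)},
\]
with \(\mu=\infty\) and \(w=0\) if there is no admissible quadruple. The function \(w\) is definable.

Inequality (2.2) implies \(\|Rx_1-Rx_2\|\ge\eta v\), so \(\mu\ge\eta^2v^2/4\) by (1.2). It also implies \(\eta\tau v^2\le4\varepsilon v\). Thus
\[
w\le 4\tau^2/\eta^2,\qquad\text{and}\qquad w=0\ \text{ if }\ \tau>4\varepsilon/(\eta v). \tag{2.3}
\]

**Lemma 2.2** *If \(\|z_0\|\le\varepsilon\) and \(v_0\le v\), then*
\[
\#\{k:v_k\ge v/2\}\le C\sum_{j\ge0}w(\varepsilon,v,2^j),
\]
*where \(C\) depends only on \(n\) and \(\kappa\).*

**Proof.** For \(\tau=1,2,4,\dots\), define
\[
\Phi_\tau(k)=\sum_{k'\ge0,\ |k'-k|\le\tau}D(z_k,z_{k'}),\qquad
B_\tau=\Big\{k:\Phi_\tau(k)\ge\frac{\delta\tau}{64}\mu(\varepsilon,v,\tau)\Big\}.
\]
By (1.2), \(\sum_k\Phi_\tau(k)\le C\tau^3v^2\), so \(\#B_\tau\le Cw(\varepsilon,v,\tau)\). Let \(B=\bigcup_\tau B_\tau\). We claim that, if \(0\le i\le l\), \(l\ge1\) and \(k,k+i\notin B\), then
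\[
|\langle Rz_{k+i}-Rz_k,\,z_k-z_{k+l}\rangle|\le\tfrac12\delta lv^2 . \tag{2.4}
\]
Suppose (2.4) fails. Choose a power of two with \(l\le\tau<2l\), and let \(r=\lfloor\delta l/16\rfloor\). For \(0\le j\le r\),
\[
|\langle Rz_{k+i}-Rz_k,\,z_{k+j}-z_{k+l-j}\rangle|\ge\tfrac12\delta lv^2-4rv^2\ge\eta\tau v^2 .
\]
So \((z_{k+i},z_k,z_{k+j},z_{k+l-j})\) is admissible. Summing over \(j\), and using \(2r<l\), we get
\[
\Phi_\tau(k)+\Phi_\tau(k+i)\ge(r+1)\mu\ge\delta\tau\mu/32 .
\]
Hence \(k\) or \(k+i\) belongs to \(B_\tau\), a contradiction. This proves (2.4).

Now let \(v_k\ge v/2\). Lemma 2.1 applies to \(V_i=Rz_{k+i}/v\) and \(K=\lceil8\varepsilon/v\rceil\), because \(e_l=(z_k-z_{k+l})/(lv)\). Suppose that \(\#(B\cap[k,k+j))<\delta j/4\) for every \(j\ge1\). Then \(k\notin B\). For \(j\le l+1\), we average (2.4) over \(i<j\), using the trivial bound when \(k+i\in B\), and obtain
\[
|\langle e_j-V_0,e_l\rangle|\le\delta/2+2\cdot\delta/4=\delta .
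\]
This contradicts Lemma 2.1.

Hence each \(k\) with \(v_k\ge v/2\) is the left endpoint of an integer interval in which \(B\) has density at least \(\delta/4\). Choosing such intervals greedily from the left, we cover all these \(k\) by disjoint intervals of total length at most \(4\,\#B/\delta\). \(\square\)

The next lemma bounds \(w\) whenever the pair \(x_1,x_2\) can be deformed so that \(x_1-x_2\) and \(Rx_1-Rx_2\) grow at different rates. This is a local counterpart of the principle of Bénilan and Crandall [2] that homogeneity of degree different from one has a regularizing effect.

**Lemma 2.3** *Let \((x_1,x_2,y_1,y_2)\) be optimal for \((\varepsilon,v,\tau)\). Let \(x_i(s)\), \(|s|\le1\), be curves with \(x_i(0)=x_i\) such that \(x_i(s)\) and \(u_i(s)=Rx_i(s)\) are \(C^2\). Put \(\Delta x=x_1-x_2\) and \(\Delta u=u_1-u_2\). Suppose that, for some \(M\ge1\), \(|a|\le M\) and \(\ell\ge0\),*
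\[
\|u_i'\|,\|u_i''\|\le Mv,\qquad\|x_i'\|,\|x_i''\|\le\ell\qquad\text{on }[-1,1], \tag{2.5}
\]
\[
\|\Delta u'(0)-a\Delta u(0)\|\le\eta v/8,\qquad\|\Delta x'(0)-(a+1)\Delta x(0)\|\le\eta\tau v/8 . \tag{2.6}
\]
*Then \(w(\varepsilon,v,\tau)\le C(\tau+\ell/v)\), where \(C\) depends only on \(M\) and \(n\).*

**Proof.** Let \(g_{ij}(s)=D(x_i(s),y_j)\ge0\) and \(G=8Mv(\tau v+\ell)\). We have \(g_{ij}(0)\le\mu\le8\tau v^2\le G\). Moreover
\[
g_{ij}''=\langle u_i'',x_i-y_j\rangle+2\langle u_i',x_i'\rangle+\langle u_i-Ry_j,x_i''\rangle ,
\]
so \(|g_{ij}''|\le G\). Therefore \(0\le\mu+sg_{ij}'(0)+Gs^2/2\) for \(|s|\le1\). Taking \(s=\pm\sqrt{\mu/G}\), as in Glaeser's inequality, gives \(|g_{ij}'(0)|\le\frac32\sqrt{\mu G}\).

Consider
\[
b(s):=g_{12}+g_{21}-g_{11}-g_{22}=\langle\Delta u(s),y_1-y_2\rangle+\langle Ry_1-Ry_2,\Delta x(s)\rangle .
\]
Then \(|b(0)|\le\sqrt{\mu G}\) and \(|b'(0)|\le6\sqrt{\mu G}\). By (2.6), the number \((a+1)b(0)-b'(0)\) differs from \(\langle\Delta u(0),y_1-y_2\rangle\) by at most \(3\eta\tau v^2/8\). Together with (2.2), this yields
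\[
\tfrac12\eta\tau v^2\le(M+7)\sqrt{\mu G}.
\]
Hence \(w=\tau^2v^2/\mu\le CG/v^2\), as required. \(\square\)

Definability supplies the deformations: we move along a curve of optimal quadruples, in the spirit of Kurdyka's argument [12]. Put
\[
\psi(\varepsilon,v)=\begin{cases}\varepsilon/v,&\text{if the structure is polynomially bounded},\\ \varepsilon/v+v^{-1/2},&\text{otherwise}.\end{cases}
\]

**Proposition 2.1** *For every \(\varepsilon_0>0\) there is \(C\) such that*
\[
\sum_{j\ge0}w(\varepsilon,v,2^j)\le C\psi(\varepsilon,v)\qquad\text{whenever }0<v\le2\varepsilon\le2\varepsilon_0 .
\]

**Proof.** On the set where \(w>0\), choose an optimal quadruple as a definable function of \((\varepsilon,v,\tau)\). Put
\[
f=\Big(\frac{x_1}\varepsilon,\frac{x_2}\varepsilon,\frac{Rx_1}v,\frac{Rx_2}v,\frac{x_1-x_2}{\tau v}\Big)\in[-1,1]^{5n},\qquad \partial=\tau\frac{d}{d\tau}.
\]

*Step 1: \(w\le C\psi\) for all \(\tau\).* Let \(W(\tau)\) be the supremum of \(w/\psi\) over the allowed \((\varepsilon,v)\). This function is definable, and \(W(\tau)\le8\tau^2/\eta^2\) by (2.3). Suppose it is unbounded. Then \(W(\tau)\to\infty\) as \(\tau\to\infty\). Choose definable functions \(\varepsilon(\tau),v(\tau)\) with \(w/\psi\ge W/2\). In this step \(f\) is evaluated along this curve, and \(\tau\) is large enough that all functions are \(C^3\).

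We have \(v(\tau)\ge\tau^{-C}\). In the polynomially bounded case this is automatic. Otherwise it follows from \(v^{-1/2}\le\psi\le w\le4\tau^2/\eta^2\). Since \(v/2\le\varepsilon\le\varepsilon_0\), both \(|\log v|\) and \(|\log\varepsilon|\) are \(O(\log\tau)\). The definable functions \(\partial v/v\) and \(\partial\varepsilon/\varepsilon\) have limits, and integration shows that these limits are finite. Let \(a=\lim\partial v/v\).

If \(\varphi\) is bounded and definable, then \(\partial\varphi\to0\), since any other limit would make \(\varphi\) unbounded. Applying this twice gives \(\partial f,\partial^2f\to0\). Applying it to \(\partial v/v\) and \(\partial\varepsilon/\varepsilon\) gives \(|\partial^2v|\le Cv\) and \(|\partial^2\varepsilon|\le C\varepsilon\). Also \(v(\tau e^s)\asymp v(\tau)\) and \(\varepsilon(\tau e^s)\asymp\varepsilon(\tau)\) for \(|s|\le1\).

By the product rule, the curves \(s\mapsto x_i(\tau e^s)\) satisfy (2.5) with a fixed \(M\) and \(\ell=C\varepsilon\), and
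\[
\partial\Delta u=a\Delta u+o(v),\qquad\partial\Delta x=(a+1)\Delta x+o(\tau v).
\]
Lemma 2.3 and (2.3) now give \(w\le C\varepsilon/v\) for large \(\tau\). This contradicts \(w/\psi\to\infty\).

*Step 2: summation.* Now fix \((\varepsilon,v)\). By cell decomposition, \(\{\tau:w>0\}\) is a disjoint union of at most \(N_0\) points and open intervals, with \(N_0\) independent of \((\varepsilon,v)\), such that on each interval \(f\) is \(C^3\) and every coordinate of \(\partial f,\partial^2f,\partial^3f\) has constant sign.

Regard \(f\) as a function of \(s=\log\tau\), and let \(s_j=j\log2\). Call \(j\) *interior* if \([s_j-3,s_j+3]\) lies in one of these intervals. For interior \(j\), put
\[
\omega_j=\|f(s_j+3)-f(s_j-3)\|_1 .
\]
The coordinates of \(f\) are bounded and monotone on each interval, and the windows have bounded overlap. Hence \(\sum_j\omega_j\le C\).

For each coordinate \(\varphi\) of \(f\), the functions \(|\varphi'|\) and \(|\varphi''|\) are monotone on the window. The value of such a function at a point is at most its integral over one of the two adjacent unit intervals. Thus \(|\varphi'|\le|\varphi(s_j+3)-\varphi(s_j-3)|\) on \([s_j-2,s_j+2]\), and then the same bound holds for \(|\varphi''|\) on \([s_j-1,s_j+1]\). Consequently
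\[
\|f'\|_1,\ \|f''\|_1\le\omega_j\qquad\text{on }[s_j-1,s_j+1].
\]
If \(j\) is interior and \(\omega_j\le\eta/8\), Lemma 2.3 applies with \(a=0\), \(M=1\) and \(\ell=\varepsilon\omega_j\). It gives
\[
w(\varepsilon,v,2^j)\le C(2^j+\omega_j\varepsilon/v).
\]
Since \(2^j\le4\varepsilon/(\eta v)\), these terms sum to at most \(C\varepsilon/v\). The number of remaining \(j\) with \(w>0\) is bounded independently of \((\varepsilon,v)\), and Step 1 applies to each of them. \(\square\)

**Theorem 2.1** *Let \(T\) be averaged and definable in a polynomially bounded o-minimal structure. For every \(\bar z\in F\) and \(\varepsilon_0>0\) there is \(C\) such that*
\[
\|z_{k+1}-z_k\|\le\frac{C\|z_0-\bar z\|}{k+1}\qquad\text{for all }k\ge0\text{ and }\|z_0-\bar z\|\le\varepsilon_0 . \tag{2.7}
\]
*In an arbitrary o-minimal structure, (2.7) holds with \(C(k+1)^{-2}\) added to the right side. In both cases, every orbit satisfies \(\|z_{k+1}-z_k\|=o(1/k)\).*

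**Proof.** Let \(\varepsilon=\|z_0-\bar z\|>0\), so that \(v_0\le2\varepsilon\). For \(v=2^{1-i}\varepsilon\), \(i\ge0\), apply Lemma 2.2 and Proposition 2.1 from the first iterate whose residual is at most \(v\). They show that at most \(C\psi(\varepsilon,v)\) indices satisfy \(v/2\le v_k\le v\). Summing these geometrically growing bounds, and using that \(v_k\) is nonincreasing, we get \(k+1\le C\psi(\varepsilon,v_k)\) whenever \(v_k>0\). This proves both estimates. For the last assertion, take \(\bar z=z_\infty\) and restart the orbit at \(z_{\lfloor k/2\rfloor}\). \(\square\)

**Remark 2.1** The constant must depend on \(T\). For \(Tz=z/(1+\mathrm i\omega)\) on \(\mathbb C\), with \(|z_0|=1\) and \(\omega=k^{-1/2}\), one has \(v_k\asymp k^{-1/2}\); compare [7].

## 3 Exact convergence rates

In this section, except in Example 3.1, \(T\) is definable in a polynomially bounded structure. Since \(R\) is monotone and continuous, the resolvent \(J_\lambda=(I+\lambda R)^{-1}\) is everywhere defined and nonexpansive, and it fixes the points of \(F\). We use it to find the time scales on which an orbit can move. For \(\bar z\in F\), put
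\[
\Gamma(h,\varepsilon,\lambda)=\frac{J_\lambda(\bar z+\varepsilon h)-\bar z}{\varepsilon}.
\]
This mapping is nonexpansive in \(h\), and \(\|\Gamma\|\le\|h\|\).

Given \(0=p_0<p_1<\dots<p_r\) and \(\varepsilon_i\to0^+\), we say that a sequence \((\lambda_i)\) lies in the *\(j\)-th gap* if
\[
\lambda_i\varepsilon_i^{p_j}\to\infty\qquad\text{and, when }j<r,\qquad\lambda_i\varepsilon_i^{p_{j+1}}\to0 .
\]

**Lemma 3.1** *There are \(0=p_0<\dots<p_r\), independent of \(\bar z\) and \(h\), such that*
\[
\Gamma(h,\varepsilon_i,\lambda_i)-\Gamma(h,\varepsilon_i,\lambda_i')\to0
\]
*whenever \((\lambda_i)\) and \((\lambda_i')\) lie in the same gap. The \(p_j\) can be taken rational if \(T\) is semialgebraic, and can be taken the same for all members of a definable family of mappings.*

**Proof.** For a coordinate \(\Gamma^\nu\) and \(t\in\mathbb R\), consider the boundary in \((0,\infty)\) of \(\{\lambda:\Gamma^\nu(h,\varepsilon,\lambda)<t\}\). Its cardinality is uniformly bounded. So its points are among the values of finitely many positive definable functions of \((\bar z,h,t,\varepsilon)\). Apply (M) to these functions, for all \(\nu\), and let \(p_1<\dots<p_r\) be the positive exponents obtained. Parameters of a family are treated in the same way as \((\bar z,h,t)\).

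Suppose the conclusion fails. Then, along a subsequence, some fixed \(t\) lies strictly between \(\Gamma^\nu(h,\varepsilon_i,\lambda_i)\) and \(\Gamma^\nu(h,\varepsilon_i,\lambda_i')\) for some \(\nu\). Hence there is a boundary point \(\lambda_i''\) between \(\lambda_i\) and \(\lambda_i'\), and \((\lambda_i'')\) lies in the same gap. Along a further subsequence, \(\lambda_i''\asymp\varepsilon_i^{-p}\) with \(p\le0\) or \(p\in\{p_1,\dots,p_r\}\). Such a sequence lies in no gap. \(\square\)

The lemma remains true if further positive numbers are inserted among the \(p_j\). We fix any list for which it holds.

**Lemma 3.2** *For \(\bar z\in F\) and \(0\le j\le r\) there is \(\delta_j\in(0,1/4]\) with the following property. If*
\[
0<\varepsilon:=\|x-\bar z\|\le\delta_j,\qquad\|Rx\|\le\delta_j\varepsilon^{1+p_j}, \tag{3.1}
\]
*then \(\|T^lx-\bar z\|>\varepsilon/2\) for all \(l\le\delta_j\varepsilon^{-p_{j+1}}\) when \(j<r\), and for all \(l\) when \(j=r\).*

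**Proof.** Otherwise there are \(x_i=\bar z+\varepsilon_ih_i\) and integers \(l_i\) with \(\|h_i\|=1\), \(h_i\to h\), \(\varepsilon_i\to0\) and
\[
\|Rx_i\|=o(\varepsilon_i^{1+p_j}),\qquad\|T^{l_i}x_i-\bar z\|\le\varepsilon_i/2,
\]
where \(l_i=o(\varepsilon_i^{-p_{j+1}})\) if \(j<r\). Let \(\lambda_i=t_i\varepsilon_i^{-p_j}\), with \(t_i\to\infty\) so slowly that \((\lambda_i)\) lies in the \(j\)-th gap and \(\lambda_i\|Rx_i\|=o(\varepsilon_i)\). Then \(\lambda_i'=\max\{\lambda_i,l_i\}\) lies in the same gap.

Since \(\|J_\lambda x-x\|\le\lambda\|Rx\|\), we have \(\Gamma(h,\varepsilon_i,\lambda_i)\to h\). By Lemma 3.1, the points \(y_i=J_{\lambda_i'}x_i\) satisfy \(\|x_i-y_i\|=o(\varepsilon_i)\). As \(\lambda_i'Ry_i=x_i-y_i\), it follows that
\[
\|T^{l_i}x_i-x_i\|\le2\|x_i-y_i\|+l_i\|Ry_i\|\le3\|x_i-y_i\|=o(\varepsilon_i),
\]
a contradiction. \(\square\)

From now on, put \(\varepsilon_k=\|z_k-z_\infty\|\). Theorem 2.1 shows that the condition (3.1) reproduces itself along an orbit.

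**Proposition 3.1** *For \(\bar z\in F\) and \(1\le j\le r\) there is \(\delta'>0\) with the following property. If \(z_\infty=\bar z\) and, for some \(k_0\),*
\[
0<\varepsilon_{k_0}<\delta',\qquad v_{k_0}<\delta'\varepsilon_{k_0}^{1+p_{j-1}}, \tag{3.2}
\]
*then \(\varepsilon_k\ge ck^{-1/p_j}\) for all large \(k\).*

**Proof.** Write \(p=p_j\), \(p'=p_{j-1}\) and \(b=\delta_{j-1}\). Call \(k\) *slow* if \(0<\varepsilon_k\le b\) and \(v_k\le b\varepsilon_k^{1+p'}\). Taking \(\delta'\le b\) makes \(k_0\) slow.

Suppose \(k_i\) is slow. Put \(\rho_i=\varepsilon_{k_i}\), and let \(k_{i+1}\) be the first index with \(\varepsilon_{k_{i+1}}\le\rho_i/2\). All steps after \(k_i\) have length at most \(\rho_i/4\), so \(\rho_{i+1}\ge\rho_i/4\). Lemma 3.2 gives \(k_{i+1}-k_i>b\rho_i^{-p}\). By Theorem 2.1, applied from \(z_{k_i}\),
\[
v_{k_{i+1}}\le Cb^{-1}\rho_i^{1+p}\le Cb^{-1}4^{1+p}\rho_{i+1}^{1+p}.
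\]
Since \(p>p'\) and \(\rho_{i+1}<\delta'\), the index \(k_{i+1}\) is slow if \(\delta'\) is small enough. Thus all \(k_i\) are slow.

For \(i\ge1\) and \(k_i\le k\le k_{i+1}\), we have \(k\ge b\rho_{i-1}^{-p}\) and \(\varepsilon_k\ge\rho_{i-1}/16\). Hence \(\varepsilon_k\ge(b/k)^{1/p}/16\). \(\square\)

**Theorem 3.1** *Let \(T\) be averaged, have a fixed point, and be definable in a polynomially bounded o-minimal structure. There is a finite set \(\Theta\subset(0,\infty)\) such that every orbit satisfies one of the following:*

(i) *there is \(c<1\) with \(\|z_{k+1}-z_\infty\|\le c\|z_k-z_\infty\|\) for all large \(k\);*

(ii) *there is \(\theta\in\Theta\) with*
\[
\|z_k-z_\infty\|\asymp k^{-\theta},\qquad\|z_{k+1}-z_k\|\asymp k^{-1-\theta}.
\]

*The constants may depend on the orbit. In particular, \(\sum_k\|z_{k+1}-z_k\|<\infty\). If \(T\) is semialgebraic, then \(\Theta\subset\mathbb Q\). One set \(\Theta\) serves for all members of a definable family of such mappings.*

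**Proof.** Let \(\Theta=\{1/p_1,\dots,1/p_r\}\). We may assume that \(\varepsilon_k>0\) for all \(k\), since otherwise (i) holds. As \(\varepsilon_k\to0\), Lemma 3.2 with \(\bar z=z_\infty\) and \(j=r\) shows that \(\liminf v_k/\varepsilon_k^{1+p_r}>0\). Let \(j\) be the least index with
\[
\liminf_{k\to\infty}v_k/\varepsilon_k^{1+p_j}>0 . \tag{3.3}
\]
If \(j=0\), then \(\varepsilon_{k+1}^2\le\varepsilon_k^2-\kappa v_k^2\) gives (i).

Let \(j\ge1\) and \(p=p_j\). By the minimality of \(j\), (3.2) holds for some \(k_0\). Hence \(\varepsilon_k\ge ck^{-1/p}\). On the other hand, (3.3) and Theorem 2.1 give
\[
c\,\varepsilon_{k+l}^{1+p}\le v_{k+l}\le\frac{C\varepsilon_k}{l+1}. \tag{3.4}
\]
So for each \(\rho>0\), at most \(C\rho^{-p}\) indices satisfy \(\rho/2<\varepsilon_k\le\rho\). Summing over dyadic \(\rho\) yields \(k\le C\varepsilon_k^{-p}\). Therefore \(\varepsilon_k\asymp k^{-1/p}\). Finally, (3.4) with \(l=k\) and \(l=k+1\) gives \(v_k\asymp k^{-1-1/p}\). \(\square\)

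**Corollary 3.1** *Let \(T\) be as in Theorem 3.1, and let \(q>1\).*

(i) *If \(\operatorname{dist}(x,F)^q\le C\|Rx\|\) near \(z_\infty\), then \(\|z_k-z_\infty\|=O(k^{-1/(q-1)})\).*

(ii) *If \(F=\{\bar z\}\) and \(0<\liminf_{x\to\bar z}\|Rx\|/\|x-\bar z\|^q<\infty\), then \(\|z_k-\bar z\|\asymp k^{-1/(q-1)}\) for all initial points in a nonempty open set.*

**Proof.** (i) The distance to each fixed point is nonincreasing, so \(\varepsilon_k\le2\operatorname{dist}(z_k,F)\). Hence \(\varepsilon_k^q\le Cv_k\). In case (ii) of Theorem 3.1 this means \(q\theta\ge1+\theta\).

(ii) Insert \(q-1\) among the exponents, say \(p_j=q-1\). Since \(1+p_{j-1}<q\), the initial points satisfying (3.2) with \(k_0=0\) form a nonempty open set. Apply Proposition 3.1 and part (i). \(\square\)

The following example shows that definability cannot be replaced by the error bound.

**Example 3.1** On \(\mathbb C=\mathbb R^2\), write \(t=|z|\) and define
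\[
B(z)=(f(t)+\mathrm i g(t))\frac zt,\qquad f(t)=3\min\{(t-1)_+,2\},\quad g(t)=\min\{3(t-2)_+,t\},
\]
with \(B(0)=0\). In the polar frame, the symmetric part of the Jacobian has diagonal entries \(f'\) and \(f/t\). Its off-diagonal entry \((g'-g/t)/2\) equals \(3/t\) for \(2<t<3\) and vanishes almost everywhere else. This matrix is positive semidefinite, so the Lipschitz mapping \(B\) is monotone. Put
\[
\rho_j=10^{-3^j},\qquad A(z)=\sum_{j\ge0}\rho_j^2\rho_{j+1}B(z/\rho_{j+1}),\qquad T=(I+A)^{-1}.
\]
Then \(T\) is averaged, \(F=\{0\}\), and \(A(z)=(\varphi(t)+\mathrm i\omega(t))z\) with \(|\varphi+\mathrm i\omega|\le0.04\). For \(3\rho_{j+1}\le t\le3\rho_j\) we have \(\omega\ge\rho_j^2\ge t^2/9\). Since \(R=A\circ T\), the error bound holds with \(q=3\).

For \(\rho_j/2\le t\le\rho_j\) we have \(\omega\asymp\rho_j^2\) and \(0\le\varphi\le C\rho_j^4\). For large \(j\), every nonzero orbit therefore crosses this annulus in \(\asymp\rho_j^{-4}\) steps, each of length \(\asymp\rho_j^3\). The orbit has infinite length, and \(|z_k|\ge ck^{-1/4}\) and \(v_k\ge ck^{-3/4}\) hold for infinitely many \(k\). Thus the exponent \(1/4\) of [3] cannot be improved for this mapping.

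## 4 Applications

The preceding results apply to the proximal point, Douglas–Rachford and forward–backward methods, with the usual constant step sizes, whenever the data are semialgebraic and a fixed point exists. We now consider ADMM for
\[
\min\{\langle C_0,X\rangle:\ \mathcal AX=b,\ X\in\mathcal S^N_+\}, \tag{4.1}
\]
where \(\mathcal A\) is a surjective linear mapping on the space \(\mathcal S^N\) of symmetric matrices. We assume only that there is a KKT pair \((\bar X,\bar S)\), that is,
\[
\mathcal A\bar X=b,\qquad C_0-\bar S\in\operatorname{range}\mathcal A^*,\qquad\bar X,\bar S\succeq0,\qquad\langle\bar X,\bar S\rangle=0 .
\]
Let \(\Pi\) be the projection onto \(\mathcal S^N_+\). A fixed penalty parameter can be reduced to one by scaling \(C_0\). ADMM with unit step length [18] then reads
\[
\begin{aligned}
y_{k+1}&=(\mathcal A\mathcal A^*)^{-1}\big(b-\mathcal A(X_k+S_k-C_0)\big),\\
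Z_{k+1}&=X_k+\mathcal A^*y_{k+1}-C_0,\qquad X_{k+1}=\Pi(Z_{k+1}),\qquad S_{k+1}=\Pi(-Z_{k+1}).
\end{aligned}
\]
Let \(P\) and \(P^\perp\) be the orthogonal projections onto \(\operatorname{range}\mathcal A^*\) and \(\ker\mathcal A\). Substitution shows that \(Z_{k+1}=TZ_k\) for \(k\ge1\), where \(T=I-R\) and
\[
R(Z)=P(\Pi(Z)-\bar X)-P^\perp(\Pi(-Z)-\bar S). \tag{4.2}
\]
This mapping is semialgebraic and does not depend on the chosen KKT pair. Its zeros are the matrices \(X-S\) with \((X,S)\) a KKT pair. Since \(X_k,S_k\) are positive semidefinite and complementary, \(\|R(Z_k)\|\) is the KKT residual.

If \(Z=X-S\) and \(Z'=X'-S'\) are decomposed into positive and negative parts, then
\[
\langle RZ-RZ',TZ-TZ'\rangle=\langle X,S'\rangle+\langle X',S\rangle\ge0 .
\]
Hence (1.1) holds with \(\kappa=1\).

We first identify the second-order dynamics near \(\bar Z=\bar X-\bar S\), following the idea of [11] that second-order terms govern the drift where the first-order update vanishes. Choose an orthonormal basis in which
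\[
\bar X=\operatorname{diag}(\Lambda_\alpha,0,0),\qquad\bar S=\operatorname{diag}(0,0,\Lambda_\gamma),
\]
with positive diagonal matrices \(\Lambda_\alpha,\Lambda_\gamma\) and possibly empty index sets \(\alpha,\beta,\gamma\). Define the mutually orthogonal closed convex cones
\[
\begin{aligned}
\mathcal C_P&=\{\xi\in\ker\mathcal A:\ \xi\bar S=0,\ \xi_{\beta\beta}\succeq0\},\\
\mathcal C_D&=\{\zeta\in\operatorname{range}\mathcal A^*:\ \zeta\bar X=0,\ \zeta_{\beta\beta}\succeq0\},
\end{aligned}
\]
and let \(\mathcal C=\mathcal C_P-\mathcal C_D\). Put
\[
\mathcal L(\xi,\zeta)=\langle\zeta,\xi\bar X^\dagger\xi\rangle-\langle\xi,\zeta\bar S^\dagger\zeta\rangle . \tag{4.3}
\]
The two terms have the form of the sigma terms at \(\bar X\) and \(\bar S\); compare [19, (4.2)]. The function \(\mathcal L\) is convex–concave on \(\mathcal C_P\times\mathcal C_D\). Therefore
\[
Q(\xi-\zeta):=P^\perp\nabla_\xi\mathcal L+P\nabla_\zeta\mathcal L
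\]
is continuous and monotone on \(\mathcal C\).

**Lemma 4.1** *The directional derivative \(T'=T'(\bar Z;\cdot)\) is averaged, and its fixed point set is \(\mathcal C\). For each \(G\in\mathcal C\) there are \(Y_\varepsilon=\bar Z+\varepsilon G+O(\varepsilon^2)\) and \(\tilde Q\) such that*
\[
R(Y_\varepsilon)=\varepsilon^2\tilde Q+O(\varepsilon^3),\qquad\tilde Q-Q(G)\perp\mathcal C . \tag{4.4}
\]

**Proof.** By [17],
\[
\xi:=\Pi'(\bar Z;H)=\begin{bmatrix}H_{\alpha\alpha}&H_{\alpha\beta}&\Omega\circ H_{\alpha\gamma}\\ H_{\beta\alpha}&\Pi(H_{\beta\beta})&0\\ (\Omega\circ H_{\alpha\gamma})^T&0&0\end{bmatrix},
\]
where \(\Omega_{ij}=\bar Z_{ii}/(\bar Z_{ii}-\bar Z_{jj})\in(0,1)\). So \(T'\) exists, and it inherits (1.1). With \(\zeta=\xi-H\), the equation \(T'H=H\) means \(P\xi=P^\perp\zeta=0\). In that case
\[
0=\langle\xi,\zeta\rangle=-2\sum_{i\in\alpha,\,j\in\gamma}\Omega_{ij}(1-\Omega_{ij})H_{ij}^2 .
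\]
Thus \(H_{\alpha\gamma}=0\), \(\xi\in\mathcal C_P\) and \(\zeta\in\mathcal C_D\). Conversely, any \(\xi\in\mathcal C_P\) and \(\zeta\in\mathcal C_D\) satisfy \(\langle\xi_{\beta\beta},\zeta_{\beta\beta}\rangle=\langle\xi,\zeta\rangle=0\), so \(\Pi'(\bar Z;\xi-\zeta)=\xi\). This proves the first assertion.

Let \(G=\xi-\zeta\in\mathcal C\). Write \(U=\xi_{\alpha\beta}\), \(A=\xi_{\beta\beta}\), \(B=\zeta_{\beta\beta}\) and \(V=\zeta_{\beta\gamma}\), so that \(AB=0\). Let \(M=I+\varepsilon E\), where the only nonzero blocks of \(E\) are \(E_{\beta\alpha}=U^T\Lambda_\alpha^{-1}\) and \(E_{\gamma\beta}=-\Lambda_\gamma^{-1}V^T\). For small \(\varepsilon>0\), the matrices
\[
\begin{aligned}
X_\varepsilon&=M\operatorname{diag}(\Lambda_\alpha+\varepsilon\xi_{\alpha\alpha},\varepsilon A,0)M^T=\bar X+\varepsilon\xi+\varepsilon^2\hat X+O(\varepsilon^3),\\
S_\varepsilon&=M^{-T}\operatorname{diag}(0,\varepsilon B,\Lambda_\gamma+\varepsilon\zeta_{\gamma\gamma})M^{-1}=\bar S+\varepsilon\zeta+\varepsilon^2\hat S+O(\varepsilon^3)
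\end{aligned}
\]
are positive semidefinite and complementary. Expanding the products gives \(\hat X_{\gamma\gamma}=0\), \(\hat S_{\alpha\alpha}=0\) and
\[
\hat X_{\beta\beta}=U^T\Lambda_\alpha^{-1}U,\quad\hat X_{\gamma\beta}=-\Lambda_\gamma^{-1}V^TA,\quad
\hat S_{\beta\beta}=V\Lambda_\gamma^{-1}V^T,\quad\hat S_{\beta\alpha}=-BU^T\Lambda_\alpha^{-1}.
\]
Take \(Y_\varepsilon=X_\varepsilon-S_\varepsilon\). By (4.2), the expansion in (4.4) holds with \(\tilde Q=P\hat X-P^\perp\hat S\). For \(\xi'\in\mathcal C_P\) and \(\zeta'\in\mathcal C_D\), the displayed blocks give
\[
\langle\tilde Q,\xi'-\zeta'\rangle=-\langle\hat S,\xi'\rangle-\langle\hat X,\zeta'\rangle=\langle\nabla_\xi\mathcal L,\xi'\rangle-\langle\nabla_\zeta\mathcal L,\zeta'\rangle=\langle Q(G),\xi'-\zeta'\rangle .\qquad\square
\]

**Theorem 4.1** *Let \((\bar X,\bar S)\) be any KKT pair of (4.1). Let \(H\in\mathcal S^N\) and \(H_*=\lim_k(T')^kH\in\mathcal C\). As \(\varepsilon\downarrow0\),*
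\[
\frac{T^{\lfloor s/\varepsilon\rfloor}(\bar Z+\varepsilon H)-\bar Z}{\varepsilon}\longrightarrow h(s)=\xi(s)-\zeta(s)
\]
*uniformly on compact subsets of \((0,\infty)\). Here \((\xi,\zeta)\) is the unique curve in \(\mathcal C_P\times\mathcal C_D\), continuous on \([0,\infty)\) and locally Lipschitz on \((0,\infty)\), with \(h(0)=H_*\) and*
\[
\dot\xi\in-\nabla_\xi\mathcal L(\xi,\zeta)-\mathcal N_{\mathcal C_P}(\xi),\qquad
\dot\zeta\in\nabla_\zeta\mathcal L(\xi,\zeta)-\mathcal N_{\mathcal C_D}(\zeta)\quad\text{a.e.}, \tag{4.5}
\]
*where \(\mathcal N\) denotes the normal cone.*

**Proof.** Put \(h_k=(T^k(\bar Z+\varepsilon H)-\bar Z)/\varepsilon\), so that \(\|h_k\|\le\|H\|\). Since \(T\) is Lipschitz and directionally differentiable, \(h_{k+1}=T'h_k+o(1)\) uniformly in \(k\). By Theorem 2.1, \(\|h_{k+1}-h_k\|\le C/(k+1)\). The Arzelà–Ascoli theorem therefore shows that every sequence \(\varepsilon\downarrow0\) has a subsequence along which \(h_{\lfloor s/\varepsilon\rfloor}\) converges locally uniformly on \((0,\infty)\). The limit \(h\) is locally Lipschitz and satisfies \(T'h(s)=h(s)\), so it takes values in \(\mathcal C\).

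Let \(G\in\mathcal C\) and \(G_\varepsilon=(Y_\varepsilon-\bar Z)/\varepsilon\). Nonexpansiveness gives
\[
\|h_{k+1}-G_\varepsilon+R(Y_\varepsilon)/\varepsilon\|\le\|h_k-G_\varepsilon\|. \tag{4.6}
\]
Squaring, summing and using (4.4), we obtain for \(0<s<t\)
\[
\|h(t)-G\|^2-\|h(s)-G\|^2\le-2\int_s^t\langle Q(G),h(u)-G\rangle\,du .
\]
Thus \(\langle\dot h+Q(G),G-h\rangle\ge0\) for all \(G\in\mathcal C\), wherever \(h\) is differentiable. Following Minty's argument, replace \(G\) by \(h+\lambda(G-h)\), divide by \(\lambda\) and let \(\lambda\downarrow0\). This gives \(\langle\dot h+Q(h),G-h\rangle\ge0\), which is (4.5).

Next take \(G=H_*\) in (4.6). For each fixed \(k\), it yields \(\|h(s)-H_*\|\le\|(T')^kH-H_*\|+Cs\). Hence \(h(0+)=H_*\). By the monotonicity of \(Q\), the distance between two solutions of (4.5) is nonincreasing. The solution is therefore unique, and the whole family converges. \(\square\)

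For the rates we need an error bound. The KKT pairs correspond to the positive semidefinite elements of the affine space
\[
\mathcal M=\{\operatorname{diag}(X,S):\ P(X-\bar X)=0,\ P^\perp(S-\bar S)=0,\ \langle X,\bar S\rangle+\langle\bar X,S\rangle=0\}.
\]
Let \(d<2N\) be the singularity degree of this system, that is, the least number of facial reduction steps that it requires. Sturm's theorem [16] states that, on bounded subsets of \(\mathcal S^{2N}_+\),
\[
\operatorname{dist}(Y,\mathcal M\cap\mathcal S_+^{2N})\le C\operatorname{dist}(Y,\mathcal M)^{2^{-d}} .
\]
For \(X=\Pi(Z)\) and \(S=\Pi(-Z)\), we have
\[
\langle X,\bar S\rangle+\langle\bar X,S\rangle=-\langle P(X-\bar X),S-\bar S\rangle-\langle X-\bar X,P^\perp(S-\bar S)\rangle .
\]
So \(\operatorname{diag}(X,S)\) satisfies the equations of \(\mathcal M\) up to \(O(\|R(Z)\|)\). Consequently, on bounded sets,
\[
\operatorname{dist}(Z,F)^{2^d}\le C\|R(Z)\| . \tag{4.7}
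\]

**Theorem 4.2** *For every \(N\) there is a finite set \(\Theta_N\subset\mathbb Q\cap(0,1]\) with the following property. Suppose (4.1) has a KKT pair, and let \(\bar Z=\bar X-\bar S\) be the limit of an ADMM sequence as above. Then either \(Z_k\to\bar Z\) Q-linearly, or \(d\ge1\) and there is \(\theta\in\Theta_N\) with \(\theta\ge1/(2^d-1)\) such that*
\[
\|X_k-\bar X\|+\|S_k-\bar S\|\asymp k^{-\theta},\qquad\|R(Z_k)\|\asymp k^{-1-\theta}.
\]
*In the second case, every accumulation point \(H\) of \((Z_k-\bar Z)/\|Z_k-\bar Z\|\) belongs to \(\mathcal C\). The solution of (4.5) starting at \(H\) satisfies \(\|h(s)\|\asymp1/(1+s)\) if \(\theta=1\), and is constant if \(\theta<1\).*

**Proof.** The mappings (4.2) form one semialgebraic family, with parameters \((P,\bar X,\bar S)\). Also \(\|X_k-\bar X\|+\|S_k-\bar S\|\asymp\|Z_k-\bar Z\|=\varepsilon_k\). Theorem 3.1 gives the alternative, with a finite set of rational exponents depending only on \(N\). In the second case, (4.7) gives \(2^d\theta\ge1+\theta\). Hence \(d\ge1\) and \(\theta\ge1/(2^d-1)\).

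Since \(v_k/\varepsilon_k\to0\), we have \(T'H=H\), so \(H\in\mathcal C\). By Theorem 4.1 and nonexpansiveness, along the subsequence defining \(H\),
\[
(Z_{k+\lfloor s/\varepsilon_k\rfloor}-\bar Z)/\varepsilon_k\to h(s),\qquad h(0)=H .
\]
The norm of the left side is of exact order \((1+s/(k\varepsilon_k))^{-\theta}\). If \(\theta>1\), then \(k\varepsilon_k\to0\), so \(h(s)=0\) for all \(s>0\). This contradicts \(\|h(0+)\|=1\). Thus \(\theta\le1\), and larger exponents may be discarded from \(\Theta_N\). If \(\theta=1\), we get \(\|h(s)\|\asymp1/(1+s)\). If \(\theta<1\), then \(v_k=o(\varepsilon_k^2)\), so \(h\) is constant. \(\square\)

The exponent can indeed be exponentially small in the order of the matrices.

**Example 4.1** Let \(m\ge2\) and \(N=2m\). Minimize \(c_m\) over block diagonal positive semidefinite matrices with blocks \(X^i=\begin{bmatrix}a_i&b_i\\ b_i&c_i\end{bmatrix}\), subject to \(a_i=1\) for all \(i\) and \(c_i=b_{i+1}\) for \(i<m\). The block diagonal matrices are invariant under \(T\), and we restrict \(T\) to them. For dual blocks \(S^i=\begin{bmatrix}r_i&t_i\\ t_i&s_i\end{bmatrix}\), the dual equations are
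\[
t_1=0,\qquad s_i+2t_{i+1}=0\ \ (i<m),\qquad s_m=1 .
\]
The unique KKT pair has \(a_i=s_m=1\) and all other entries zero. We verify the hypothesis of Corollary 3.1(ii) with \(q=2^m-1\).

Let \(Z\) be near \(\bar Z\), and put \(\rho=\|R(Z)\|\). Its positive and negative parts satisfy the linear equations up to \(O(\rho)\). Complementarity gives \(t_i=-s_ib_i/a_i\) and \(r_i=-t_ib_i/a_i\). Backward substitution and positive semidefiniteness then yield
\[
|b_ib_{i+1}\cdots b_m|\le C(|t_i|+\rho),\qquad b_{i+1}\ge\tfrac12b_i^2-C\rho .
\]
If \(|b_i|^q\) exceeds a sufficiently large multiple of \(\rho\), the second inequality gives \(|b_{i+j}|\ge c|b_i|^{2^j}\), so the product is at least \(c|b_i|^q\). Hence \(t_i=O(\rho)\) implies \(b_i=O(\rho^{1/q})\). This covers the cases \(i=1\) and \(s_{i-1}=0\). If \(s_{i-1}>0\), then \(X^{i-1}\) is singular and \(b_i=O(b_{i-1}^2+\rho)\). By induction, all \(b_i\) are \(O(\rho^{1/q})\). The relations above, together with \(c_m=b_m^2/a_m\), give \(\|Z-\bar Z\|=O(\rho^{1/q})\).

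Conversely, for small \(u>0\), take \(b_i=u^{2^{i-1}}\), \(s_m=1\), \(s_i=2s_{i+1}b_{i+1}\) and
\[
X^i=(1,b_i)^T(1,b_i),\qquad S^i=s_i(-b_i,1)^T(-b_i,1).
\]
Only the equation \(t_1=0\) is violated, and \(|t_1|=2^{m-1}u^q\), while \(\|Z-\bar Z\|\asymp u\). By Corollary 3.1(ii), ADMM has the exact exponent \(\theta=1/(2^m-2)\) for a nonempty relatively open set of block diagonal initial points.
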